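# Why Eigenvalue Repulsion Lowers the Free Energy of Weight Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

The quality of a trained deep neural network (DNN) can often be predicted from the spectra of its weight matrices. Wilson et al. (2026) account for this through a Bayes free energy. For spectra that follow the High-Temperature Marchenko-Pastur (HTMP) distribution, they show that this free energy has an optimal heaviness, at which it decreases in the repulsion parameter $\kappa$. Their theorem requires infinite width and a vanishing spectral gap. In this work, we show that the free energy decreases in $\kappa$ at every width, every gap and every heaviness, with an explicit lower bound on the decrease. We also determine exactly when an optimal heaviness exists. These results follow from a comparison theorem for random matrices: in every dimension and for every covariance, the spectrum of the beta-Wishart ensemble decreases in convex order as the Dyson index grows. Its proof rests on an inequality for rank-one updates, which we obtain from a maximum principle.

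## 1 Introduction

Metrics computed from weight spectra can rank trained DNNs without access to any data (Martin and Mahoney, 2021; Martin et al., 2021). Wilson et al. (2026) recently gave this observation a statistical basis. From the marginal likelihood of interpolating features, they derive the free energy

$$
\mathcal F^\lambda_N(\mathbf W)=\frac{\lambda}{2N}\operatorname{Tr}(\mathbf W^T\mathbf W)-\frac1{2N}\log\det \mathbf W^T\mathbf W+\frac12\log\frac{2\pi}{\lambda}
\tag{BFE-W}
$$

for weights $\mathbf W\in\mathbb R^{D\times N}$ and prior precision $\lambda>0$. They report that it tracks test error in vision and language models.

To analyze (BFE-W), they model the spectrum by the HTMP distribution of Hodgkinson et al. (2025). The model has aspect ratio $\gamma=N/D$, repulsion $\kappa$, heaviness $h=\kappa/\beta$, where $\beta$ is an inverse scale, and spectral gap $\tau$. Their Theorem 3 concerns the limit $N\to\infty$, followed by $\tau\to0$. There, the free energy is strictly convex in $h$, is minimized at $h^*=2\gamma/\lambda$, and decreases in $\kappa$ at this minimizer. The proof uses a Gamma-function formula that is specific to $\tau=0$ and to the logarithm. Trained layers, however, have finite width, and Wilson et al. observe that their gaps are not zero.

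In this work, we remove these restrictions by proving that $\kappa$ orders the whole spectrum.

> **Theorem (Informal).** At any width, gap and heaviness, increasing $\kappa$ cannot increase the expectation of any convex function of the weight spectrum, and it strictly lowers the free energy. An optimal heaviness exists if and only if $\lambda\tau<1$. When $\tau>0$, it is strictly increasing in $\kappa$.

**Contributions.** Our results are as follows.

1. We prove that the joint spectrum of the beta-Wishart ensemble is monotone in convex order in the Dyson index, for all dimensions and covariances (Theorem 1). At fixed dimensions, the comparison we know of covers only integer moments, with identity covariance (Baslingker, 2023).
2. We deduce a quantitative convex ordering of the HTMP family and its finite-width counterparts (Theorem 2).
3. We extend the optimal-heaviness theorem of Wilson et al. to all gaps and widths, with a sharp existence threshold and explicit bounds (Theorem 3).

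Section 2 reviews earlier work. Section 3 states the comparison theorems, and Section 4 applies them to the free energy. Section 5 discusses limitations. All proofs are in the appendices.

## 2 Related work & background

**HTMP spectra.** For $\theta>0$ and real $D>N-1$, the beta-Laguerre ensemble with Dyson index $2\theta$ has density on $(0,\infty)^N$ proportional to

$$
\prod_{i=1}^N x_i^{\theta(D-N+1)-1}e^{-\theta Dx_i}\prod_{i<j}|x_i-x_j|^{2\theta}.
\tag{1}
$$

Let $N\to\infty$ with $N/D\to\gamma\in(0,1)$ and $2\theta N\to\kappa\in(0,\infty)$. Then the expected empirical spectral distribution converges, weakly and in all moments, to a law on $(0,\infty)$ with mean one (Allez et al., 2013; Trinh and Trinh, 2021, Theorems 1.1 and 3.3). This law is $\mathbf{HTMP}_{\gamma,\kappa}$. Hodgkinson et al. (2025) proposed it as a model of trained spectra. The family $\mathbf{HTMP}_{\kappa,\gamma,\beta,\tau}$ of Wilson et al. is its image under $x\mapsto\tau+hx/(2\gamma)$.

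**Free energy with a gap.** For $\tau>0$, Wilson et al. (2026, Theorem 2) express the limit of (BFE-W) through a Tricomi function. They show that the first moment and the Shannon transform increase with $h$. Their Lemma 1 also optimizes $h$ along curves $\beta\tau=\text{const}$, where the Tricomi term is constant. They do not establish monotonicity in $\kappa$ for any $\tau>0$.

**Comparisons across the Dyson index.** The closest result in random matrix theory is Theorem 5 of Baslingker (2023). It shows that, under (1), $\mathbb E\sum_i x_i^p$ is non-increasing in $\theta$ for each positive integer $p$. The proof expands traces in the bidiagonal model of Dumitriu and Edelman (2002). Baslingker (2023, Theorem 1; 2026, Proposition 1.7) also proves stochastic domination for the largest eigenvalue and for sums of the largest eigenvalues. Those results compare matrices of different sizes, with $\theta N$ held fixed. Monotonicity in the dimension at a fixed Dyson index has been studied for average singular values (Baslingker and Dan, 2026; Hutník, 2026). We are not aware of an earlier convex ordering of these ensembles in $\theta$.

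**Rank-one constructions.** The ensemble (1) can be generated by repeated rank-one updates with gamma weights (Forrester and Rains, 2005), through the integral of Dixon (1905) and Anderson (1991). The same recursion gives the beta-Wishart ensemble with general covariance (Dubbs et al., 2013; Forrester, 2013). We take this construction from those works. Our contribution is the comparison of two updates with different $\theta$.

## 3 Convex order for weight spectra

In this section, we define the finite-width model and show that it is ordered in $\theta$. We then pass to the HTMP limit.

**Notation.** We write $\Gamma_\theta(m)$ for the gamma law with shape $\theta m$ and rate $\theta$. It has mean $m$ and variance $m/\theta$. For $w\in[0,\infty)^n$, we set $v(w)=(\sqrt{w_1},\dots,\sqrt{w_n})^T$. The vector $\operatorname{spec}(A)$ lists the eigenvalues of $A$ in decreasing order, and $e_i$ is the $i$th coordinate vector. A function is *symmetric* if it is invariant under permutations of its arguments.

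### 3.1 Finite-width spectra

**Definition 1.** Fix $N\ge1$, $D>N-1$, $\theta>0$ and $\sigma\in(0,\infty)^N$. Starting from the empty vector $u^{(0)}$, put

$$
u^{(n)}=\operatorname{spec}\Big(\operatorname{diag}(u^{(n-1)},0)+\sigma_n\,v(w)v(w)^T\Big),\qquad n=1,\dots,N.
\tag{2}
$$

At step $n$, the weights $w_1,\dots,w_{n-1}\sim\Gamma_\theta(1)$ and $w_n\sim\Gamma_\theta(D-n+1)$ are independent of each other and of all earlier steps. We write $\mathbf{Wish}_{N,D}(\theta,\sigma)$ for the law of $u^{(N)}/D$, listed in uniformly random order.

For $\sigma=(1,\dots,1)$, this law has density (1). For integer $D$ and $\theta=1/2$ or $\theta=1$, it is the spectrum of a real or complex Gaussian sample covariance matrix with population eigenvalues $\sigma$. Both facts are known, and we recall their proofs in Appendix C.1.

### 3.2 Monotonicity in the Dyson index

**Theorem 1 (Convex Order).** *Let $0<\theta<\theta'$, $x\sim\mathbf{Wish}_{N,D}(\theta,\sigma)$ and $x'\sim\mathbf{Wish}_{N,D}(\theta',\sigma)$. For every convex $\Phi:(0,\infty)^N\to\mathbb R$,*

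$$
\mathbb E\,\Phi(x)\ \ge\ \mathbb E\,\Phi(x'),
$$

*where both expectations lie in $(-\infty,\infty]$.*

The proof is given in Appendix C.2. By the theorem of Strassen (1965), an equivalent statement is that the spectra can be coupled so that $\mathbb E[x\mid x']=x'$.

**Remark 1.** The choice $\Phi=\sum_i x_i^p$ recovers the Laguerre moment inequality at fixed dimensions of Baslingker (2023). Other choices show that the expected sum of the $k$ largest eigenvalues is non-increasing in $\theta$. Likewise, the expectations of the smallest eigenvalue and of $\sum_i\sqrt{x_i}$ are non-decreasing. In particular, a real Wishart spectrum dominates the complex one of the same shape and covariance in convex order.

The gamma weights in (2) are themselves in convex order, but this does not suffice, because sums of leading eigenvalues are not convex in $w$. For example, the largest eigenvalue of $\operatorname{diag}(1,-1)+v(w)v(w)^T$ is

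$$
\tfrac12(w_1+w_2)+\sqrt{\big(\tfrac12(w_1+w_2)+1\big)^2-2w_2},
$$

which is strictly concave in $w_1$ when $w_2>0$. The following lemma replaces convexity. It says that a Jensen-type inequality survives when the coordinate to be increased is chosen in proportion to its weight, as in a Pólya urn.

**Lemma 1 (Urn Inequality).** *Let $b_1>\dots>b_n$, and let $S_k(w)$ be the sum of the $k$ largest eigenvalues of $\operatorname{diag}(b)+v(w)v(w)^T$. For all $w\in(0,\infty)^n$, $s\ge0$ and $1\le k\le n$,*

$$
\sum_{i=1}^n w_i\big[S_k(w+se_i)-S_k(w)-s\,\partial_iS_k(w)\big]\ \ge\ 0,
\tag{3}
$$

*with equality when $k=n$.*

In Appendix A, we show that the left side of (3) solves a degenerate elliptic equation in $(w,s)$. Its boundary values are controlled by induction on $n$, so a maximum principle applies. In Appendix B, we show that the derivative in $1/\theta$ of a gamma expectation is a positive mixture of expressions of this form.

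### 3.3 High-temperature spectra

Fix $\gamma\in(0,1)$ and a width $N\in\{1,2,\dots\}\cup\{\infty\}$. For finite $N$, let $X_\kappa$ be one coordinate of (1), with $D=N/\gamma$ and $\theta=\kappa/(2N)$. For $N=\infty$, let $X_\kappa\sim\mathbf{HTMP}_{\gamma,\kappa}$. For $0<\kappa<\kappa'$, set

$$
g=\gamma\Big(1-\frac1N\Big),\qquad q(\kappa,\kappa')=1+g+\frac{4\gamma}{3}\Big(\frac1\kappa+\frac1{\kappa'}\Big).
$$

**Theorem 2.** *For every convex $f:(0,\infty)\to\mathbb R$, we have $\mathbb Ef(X_\kappa)\ge\mathbb Ef(X_{\kappa'})$. If, in addition, $f\in C^2$, $f''$ is convex and $\mathbb Ef(X_\kappa)<\infty$, then*

$$
\mathbb Ef(X_\kappa)-\mathbb Ef(X_{\kappa'})\ \ge\ \gamma\Big(\frac1\kappa-\frac1{\kappa'}\Big)f''\big(q(\kappa,\kappa')\big).
\tag{4}
$$

The proof is given in Appendix D. It also shows that (4) is an equality for $f(x)=x^2$ and $f(x)=x^3$.

## 4 Heavy-tails and free energy at a positive gap

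We now apply these comparisons to (BFE-W). We use the model of Wilson et al., together with the finite ensemble from which it is derived.

**Assumption 1.** Let $\tau\ge0$, $h>0$ and $\mu=h/(2\gamma)$. At finite width, $\mathbf W^T\mathbf W$ has eigenvalues $\tau+\mu x_i$, where $x$ follows (1) with $D=N/\gamma$ and $\theta=\kappa/(2N)$. At infinite width, its spectral distribution is $\mathbf{HTMP}_{\kappa,\gamma,\beta,\tau}$ with $\beta=\kappa/h$.

Define

$$
\mathcal F(h,\kappa)=\frac\lambda2(\tau+\mu)-\frac12\,\mathbb E\log(\tau+\mu X_\kappa)+\frac12\log\frac{2\pi}\lambda .
\tag{5}
$$

For finite $N$, this is the expectation of (BFE-W). For $N=\infty$, it is the limiting free energy $\mathcal F_\infty^\lambda$ of Wilson et al. (2026, Theorem 2).

**Theorem 3.** *For every width $N\le\infty$, gap $\tau\ge0$ and precision $\lambda>0$, the following hold.*

**a.** *For every $h>0$, $\mathcal F$ is strictly decreasing in $\kappa$. For $\kappa<\kappa'$,*

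$$
\mathcal F(h,\kappa)-\mathcal F(h,\kappa')\ \ge\ \frac\gamma2\Big(\frac1\kappa-\frac1{\kappa'}\Big)\Big(q(\kappa,\kappa')+\frac{2\gamma\tau}{h}\Big)^{-2}.
\tag{6}
$$

*The ratio of the two sides tends to one as $\tau/h\to\infty$.*

**b.** *For every $\kappa>0$, $\mathcal F$ is strictly convex in $h$. It has a minimizer $h^*(\kappa)\in(0,\infty)$ if and only if $\lambda\tau<1$. If $\lambda\tau\ge1$, it is strictly increasing in $h$.*

**c.** *If $\tau=0$, then $h^*=2\gamma/\lambda$. If $0<\lambda\tau<1$, then $h^*(\kappa)$ is strictly increasing in $\kappa$, and*

$$
\frac{2\gamma}{\lambda}\cdot\frac{1-\lambda\tau}{1+g+2\gamma/\kappa}\ <\ h^*(\kappa)\ <\ \frac{2\gamma}{\lambda}\,(1-\lambda\tau).
\tag{7}
$$

*In both cases, $\mathcal F(h^*(\kappa),\kappa)$ is strictly decreasing in $\kappa$.*

The proof is given in Appendix E. The case $N=\infty$, $\tau=0$ gives parts (b) and (c) of Theorem 3 of Wilson et al. Any positive gap moves the optimum below their value $2\gamma/\lambda$, and a gap of at least $1/\lambda$ removes it.

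**Remark 2.** Monotonicity does not depend on the form of (BFE-W). For any convex $\Phi$ and any covariance $\sigma$, Theorem 1 shows that $\mathbb E\,\Phi(\tau+\mu x)$ is non-increasing in $\kappa=2\theta N$. This covers correlated weights and convex spectral metrics such as the largest eigenvalue. It also covers the fluctuations of the free energy: $\mathbb E(\mathcal F_N^\lambda(\mathbf W)-c)_+$ is non-increasing in $\kappa$ for every threshold $c$.

**Remark 3.** At fixed $\beta$, increasing $\kappa$ raises the mean of the spectrum. At fixed $h$, the mean is unchanged, and Theorem 2 shows that every tail integral $\mathbb E(X_\kappa-c)_+$ is non-increasing in $\kappa$. Thus, at a given scale, the free energy favors the *less* dispersed spectrum. This extends the observation of Wilson et al. that, for $\tau\to0$, its infimum is approached in the Marchenko-Pastur limit.

## 5 Conclusion & discussion

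We have shown that the dependence of the free energy on $\kappa$ reflects a convex ordering of the underlying random matrices. This ordering holds at finite width and for every covariance. As a result, the optimal-heaviness theorem of Wilson et al. extends to every gap below $1/\lambda$, and monotonicity in $\kappa$ holds at every gap and heaviness.

**Limitations & future work.** Our results concern the spectral model, and we report no experiments. The link between (BFE-W) and test error remains empirical. Our comparisons in $\kappa$ hold $\tau$ fixed, so they do not cover trajectories along which the gap changes, such as the curves $\beta\tau=\text{const}$. Finally, the constants in (4), (6) and (7) are computed only for identity covariance.

# Appendices

## A Derivation of the urn inequality

In this section, we derive a differential identity for rank-one updates and use it to prove Lemma 1. Fix $b_1>\dots>b_n$, and write

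$$
y(w)=\operatorname{spec}\big(\operatorname{diag}(b)+v(w)v(w)^T\big),\quad M=\sum_iw_i,\quad \mathcal E=\sum_iw_i\partial_i,\quad \mathcal A=\sum_iw_i\partial_i^2 .
$$

The map $y$ is continuous on $[0,\infty)^n$.

### A.1 Eigenvalues of a rank-one update

For $w\in(0,\infty)^n$, the eigenvalues are the roots of

$$
G(z):=\sum_i\frac{w_i}{z-b_i}=1.
$$

They satisfy $y_1>b_1>y_2>\dots>y_n>b_n$, and so are smooth in $w$.

**Lemma 2.** *On $(0,\infty)^n$, we have $\mathcal Ay_j=0$ and $|w_i\partial_iy_j|\le M$ for all $i,j$.*

*Proof.* Put $a_j=-1/G'(y_j)$, so that

$$
\frac1{a_j}=\sum_i\frac{w_i}{(y_j-b_i)^2}.
\tag{8}
$$

Differentiating $G(y_j)=1$ in $w_i$ gives $\partial_iy_j=a_j/(y_j-b_i)$. Hence $\mathcal Ey_j=a_j>0$. Applying $\mathcal E$ to the trace gives $\sum_ja_j=M$. By (8), $|w_i\partial_iy_j|\le\sqrt{w_ia_j}\le M$.

A second differentiation gives

$$
-\frac{2\,\partial_iy_j}{(y_j-b_i)^2}+G''(y_j)(\partial_iy_j)^2+G'(y_j)\,\partial_i^2y_j=0.
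$$

Multiply by $w_i$ and sum over $i$. Since $G''(y_j)=2\sum_iw_i(y_j-b_i)^{-3}$, the first term contributes $-a_jG''(y_j)$. By (8), the second contributes $a_jG''(y_j)$. These cancel, leaving $G'(y_j)\mathcal Ay_j=0$. ∎

For a smooth function $F$ on $(0,\infty)^n$, define

$$
\mathcal JF(w,s)=\sum_iw_i\big[F(w+se_i)-F(w)\big]-s\,\mathcal EF(w).
$$

The left side of (3) is $\mathcal JS_k$.

**Lemma 3.** *Let $\mathcal L=\mathcal A+s\partial_s^2-2\partial_s$. If $\mathcal AF=0$, then $\mathcal L\mathcal JF=0$ on $(0,\infty)^{n+1}$.*

*Proof.* Let $F_i(w,s)=F(w+se_i)$. Then $\partial_sF_i=\partial_iF_i$, and

$$
(\mathcal A+s\partial_s^2)F_i=(\mathcal AF)(w+se_i)=0.
$$

Therefore

$$
\mathcal L(w_iF_i)=w_i(\mathcal A+s\partial_s^2)F_i+2w_i\partial_iF_i-2w_i\partial_sF_i=0.
$$

Next, $\mathcal L(MF)=M\mathcal AF+2\mathcal EF=2\mathcal EF$. The relation $\mathcal A\mathcal E=\mathcal E\mathcal A+\mathcal A$ gives $\mathcal A\mathcal EF=0$, so $\mathcal L(s\mathcal EF)=-2\mathcal EF$. The claim follows from

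$$
\mathcal JF=\sum_iw_iF_i-MF-s\mathcal EF.\qquad∎
$$

### A.2 Proof of Lemma 1

Eigenvalues can cross on the boundary of the orthant, so we first extend the statement there. Set $S_0=0$.

For $w\in[0,\infty)^n$, the function $r\mapsto S_k(rw)$ is convex on $[0,\infty)$. Indeed, the matrix is affine in $r$, and the sum of the $k$ largest eigenvalues is a convex function of the matrix. Its right derivative at $r=1$ is

$$
T_k(w)=\inf_{r>1}\frac{S_k(rw)-S_k(w)}{r-1}.
$$

As an infimum of continuous functions, $T_k$ is upper semicontinuous. Every eigenvalue is non-decreasing in $r$, and the trace grows at rate $M$, so $0\le T_k\le M$. On the open orthant, $T_k=\mathcal ES_k$. Thus

$$
J_k(w,s)=\sum_iw_i\big[S_k(w+se_i)-S_k(w)\big]-s\,T_k(w)
$$

is lower semicontinuous on $[0,\infty)^{n+1}$, and equals $\mathcal JS_k$ when all $w_i>0$.

We prove by induction on $n$ that $J_k\ge0$ on $[0,\infty)^{n+1}$, for all $0\le k\le n$ and all distinct $b_i$. Since $S_n=\sum_ib_i+M$, we have $J_0=J_n=0$. This settles $n=1$ and the equality claim. Now let $n\ge2$ and $1\le k\le n-1$.

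**Boundary values.** Clearly $J_k(w,0)=0$. Suppose that $w_l=0$ for some $l$, and use a tilde for the system with index $l$ deleted. On the face $\{w_l=0\}$, the matrix splits off the eigenvalue $b_l$, so

$$
S_k(w)=\max\big\{\tilde S_k(\tilde w),\ \tilde S_{k-1}(\tilde w)+b_l\big\}.
$$

The right derivative of a maximum of two convex functions is the largest right derivative among those attaining the maximum. Hence, for the given $w$, there are $j\in\{k-1,k\}$ and a constant $c$ such that

- $S_k\ge\tilde S_j+c$ on the whole face, with equality at $w$;
- $T_k(w)=\tilde T_j(\tilde w)$.

In $J_k(w,s)$, the term $i=l$ has weight zero. For $i\ne l$, the point $w+se_i$ lies in the face. Consequently $J_k(w,s)\ge\tilde J_j(\tilde w,s)\ge0$, by the induction hypothesis.

**Behavior at infinity.** By interlacing, $y_2,\dots,y_n\in[b_n,b_1]$. Thus $S_k-M=\sum_ib_i-\sum_{j>k}y_j$ is bounded. For a constant $C$ depending only on $b$, it follows that

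$$
S_k(w+se_i)-S_k(w)\ge s-C.
$$

Together with $T_k\le M$, this gives $J_k\ge-CM$.

**Maximum principle.** For $\delta>0$, let $H=J_k+\delta(M+s)^2$. This function is lower semicontinuous and tends to $+\infty$ at infinity, so it attains its minimum on $[0,\infty)^{n+1}$.

Suppose that the minimum is negative. Since $H\ge0$ on the boundary, it is attained in the interior, where $H$ is smooth. At that point the gradient vanishes and the Hessian is positive semidefinite, so $\mathcal LH\ge0$. However, Lemmas 2 and 3 give $\mathcal LJ_k=0$, and therefore

$$
\mathcal LH=\delta\,\big[2M+2s-4(M+s)\big]=-2\delta(M+s)<0.
$$

This is a contradiction. Hence $H\ge0$, and letting $\delta\to0$ completes the induction. ∎

## B Comparison of rank-one updates with gamma weights

In this section, we prove the analogue of Theorem 1 for a single step of (2). We begin with a size-biasing identity for gamma densities. Write $t=1/\theta$, and define the positive measure

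$$
\nu_t(ds)=t^{-1}s^{-2}e^{-s/t}\,ds,\qquad s>0.
$$

**Lemma 4.** *Fix $m>0$. Let $p$ be the density of $\Gamma_{1/t}(m)$, and let $P(u)=up(u)$, extended by zero to $u\le0$. Put $R_s(u)=P(u-s)-P(u)+sP'(u)$. Then*

$$
\partial_tp=\int_0^\infty R_s\,\nu_t(ds),
$$

*and the integral converges absolutely in $L^1\big((0,\infty),(1+u)\,du\big)$.*

*Proof.* Write $\|\cdot\|$ for the norm of this space, and let $\alpha=m/t$. On $(0,\infty)$, $P$ is a multiple of $u^\alpha e^{-u/t}$. Hence $P$ is absolutely continuous on $\mathbb R$, and

$$
R_s=\int_0^s\big[P'-P'(\cdot-r)\big]\,dr.
$$

Near zero, $|P'(u)|\le Cu^{\alpha-1}$ and $|P''(u)|\le Cu^{\alpha-2}$. Both derivatives decay exponentially at infinity. Splitting the integral at $u=2r$ gives

$$
\|P'-P'(\cdot-r)\|\le Cr^{\eta}\quad(r\le1),\qquad \eta=\tfrac12\min(\alpha,1).
$$

For all $r$, the same norm is at most $C(1+r)$. Thus $\|R_s\|=O(s^{1+\eta})$ at zero and $O(s^2)$ at infinity, which is integrable against $\nu_t$.

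It remains to compare Laplace transforms at $z\ge0$. We have $\hat p(z)=(1+tz)^{-m/t}$ and $\hat P(z)=m\hat p(z)/(1+tz)$. It follows that

$$
\partial_t\hat p=\hat P\cdot\frac{(1+tz)\log(1+tz)-tz}{t^2},\qquad \hat R_s=\hat P\cdot(e^{-sz}-1+sz).
$$

Finally,

$$
\int_0^\infty(e^{-sz}-1+sz)\,\nu_t(ds)=\frac{(1+tz)\log(1+tz)-tz}{t^2}.
$$

Indeed, both sides vanish at $z=0$ together with their first derivatives, and both have second derivative $(1+tz)^{-1}$. ∎

**Lemma 5 (One-Step Comparison).** *Let $b\in\mathbb R^n$ and $m_1,\dots,m_n>0$. Let $w_i\sim\Gamma_\theta(m_i)$ be independent. If $\Phi:\mathbb R^n\to\mathbb R$ is symmetric, convex and Lipschitz, then*

$$
\mathbb E\,\Phi\Big(\operatorname{spec}\big(\operatorname{diag}(b)+v(w)v(w)^T\big)\Big)
$$

*is non-increasing in $\theta$.*

*Proof.* Eigenvalues are Lipschitz in $b$, uniformly in $w$. By approximation and relabeling, we may therefore assume $b_1>\dots>b_n$. By convolution with a radial mollifier, we may also assume that $\Phi$ is smooth. Put $F=\Phi\circ y$.

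**Positivity of $\mathcal JF$.** Let $c_j=\partial_j\Phi(y(w))$. Since $\Phi$ is symmetric and convex, and $y_1>\dots>y_n$, we have $c_1\ge\dots\ge c_n$. Convexity and the chain rule give

$$
F(w+se_i)-F(w)\ge\sum_jc_j\big[y_j(w+se_i)-y_j(w)\big],\qquad \mathcal EF=\sum_jc_j\,\mathcal Ey_j.
$$

Summation by parts and Lemma 1 now yield

$$
\mathcal JF\ \ge\ \sum_jc_j\,\mathcal Jy_j=\sum_{k<n}(c_k-c_{k+1})\,\mathcal JS_k+c_n\,\mathcal JS_n\ \ge\ 0.
\tag{9}
$$

**Differentiation in $t$.** The function $F$ is continuous on the closed orthant, with $|F|\le C(1+M)$. By Lemma 2, $|w_i\partial_iF|\le CM$. Let $p_i$, $P_i$ and $R_{i,s}$ be the functions of Lemma 4 for $m=m_i$.

Translate $w_i$ in the term $w_iF(w+se_i)$, and integrate the term $w_i\partial_iF$ by parts. The boundary terms vanish, since $P_i(0)=0$ and $P_i$ decays exponentially. We obtain

$$
\mathbb E\,\mathcal JF(w,s)=\sum_i\int F(w)\,R_{i,s}(w_i)\prod_{l\ne i}p_l(w_l)\,dw.
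$$

Now integrate against $\nu_t$. Fubini's theorem applies by Lemma 4 and the growth bound on $F$, so

$$
\int_0^\infty\mathbb E\,\mathcal JF(w,s)\,\nu_t(ds)=\sum_i\int F(w)\,\partial_tp_i(w_i)\prod_{l\ne i}p_l(w_l)\,dw=\frac{d}{dt}\,\mathbb EF(w).
$$

The last step is dominated convergence, using $|\partial_tp_i(u)|\le C(1+u+|\log u|)p_i(u)$ locally uniformly in $t$. By (9), the derivative is non-negative. Since $t=1/\theta$, the result follows. ∎

## C Proofs for the beta-Wishart ensemble

### C.1 Identification of the ensemble

We recall why Definition 1 produces the stated laws, following Forrester and Rains (2005).

**Identity covariance.** Write $\Delta(u)=\prod_{i<j}(u_i-u_j)$ for a decreasing vector $u$. We claim that $u^{(n)}$ has density proportional to

$$
\Delta(u)^{2\theta}\prod_iu_i^{\theta(D-n+1)-1}e^{-\theta u_i}.
$$

This is clear for $n=1$. For the induction step, put $u=u^{(n-1)}$, $b=(u,0)$ and $y=u^{(n)}$. The map $w\mapsto y$ is a bijection onto the interlacing region, and

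$$
w_i=\frac{\prod_j|y_j-b_i|}{\prod_{l\ne i}|b_i-b_l|},\qquad \sum_iw_i=\sum_jy_j-\sum_ib_i,\qquad \Big|\det\frac{\partial w}{\partial y}\Big|=\frac{\Delta(y)}{\Delta(b)}.
$$

The first identity is the partial fraction expansion of $1-G$, and the last follows from Cauchy's determinant. After substitution, the powers of the individual $u_i$ cancel. The joint density of $(u,y)$ is proportional to

$$
\Delta(u)\Delta(y)\prod_{i,j}|u_i-y_j|^{\theta-1}\prod_jy_j^{\theta(D-n+1)-1}e^{-\theta y_j}.
$$

The Dixon–Anderson integral states that

$$
\int_{y_1>u_1>\dots>u_{n-1}>y_n}\Delta(u)\prod_{i,j}|u_i-y_j|^{\theta-1}\,du=\frac{\Gamma(\theta)^n}{\Gamma(n\theta)}\,\Delta(y)^{2\theta-1}.
$$

This proves the claim, and division by $D$ gives (1).

**Gaussian matrices.** After diagonalizing the covariance, the nonzero eigenvalues of the sample covariance matrix are those of $D^{-1}\sum_{n\le N}\sigma_nz_nz_n^*$, where the $z_n$ are independent standard Gaussian vectors of length $D$. Express $z_n$ in an eigenbasis of the preceding partial sum. Its squared components along the $n-1$ nonzero eigendirections are $\Gamma_\theta(1)$, and its squared norm in the kernel is $\Gamma_\theta(D-n+1)$. These variables are independent, with $\theta=1/2$ in the real case and $\theta=1$ in the complex case. This is (2).

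### C.2 Proof of Theorem 1

Write $\mathbb E_\theta$ for expectation in (2) with parameter $\theta$. We first show by induction on $n$ that

$$
\mathbb E_\theta\Phi(u^{(n)})\ge\mathbb E_{\theta'}\Phi(u^{(n)})
$$

for all symmetric, convex and Lipschitz $\Phi:\mathbb R^n\to\mathbb R$. The case $n=0$ is trivial. For $u\in\mathbb R^{n-1}$, define

$$
Q_\theta\Phi(u)=\mathbb E_\theta\,\Phi\Big(\operatorname{spec}\big(\operatorname{diag}(u,0)+\sigma_nv(w)v(w)^T\big)\Big).
$$

By the theorem of Davis (1957), $A\mapsto\Phi(\operatorname{spec}A)$ is convex on symmetric matrices. Hence $Q_\theta\Phi$ is convex. It is Lipschitz by Weyl's inequality, and it is symmetric because $w_1,\dots,w_{n-1}$ are exchangeable.

Apply Lemma 5 with $b=(u,0)/\sigma_n$ and the function $\Phi(\sigma_n\,\cdot)$. This gives $Q_\theta\Phi\ge Q_{\theta'}\Phi$ pointwise. By the induction hypothesis applied to $Q_{\theta'}\Phi$,

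$$
\mathbb E_\theta\Phi(u^{(n)})=\mathbb E_\theta Q_\theta\Phi(u^{(n-1)})\ge\mathbb E_\theta Q_{\theta'}\Phi(u^{(n-1)})\ge\mathbb E_{\theta'}Q_{\theta'}\Phi(u^{(n-1)})=\mathbb E_{\theta'}\Phi(u^{(n)}).
$$

Now let $\Phi$ be any convex function on $(0,\infty)^N$. It is bounded below by an affine function, so both expectations in the theorem are well defined. Since $x$ and $x'$ are exchangeable, we may average over permutations and assume that $\Phi$ is symmetric.

Write $\Phi$ as the supremum of countably many affine functions. Let $\Phi_L$ be the maximum of the first $L$ of them and of all their coordinate permutations. Each $\Phi_L$ is symmetric, convex and Lipschitz on $\mathbb R^N$, and $\Phi_L\uparrow\Phi$ on $(0,\infty)^N$. Monotone convergence completes the proof. ∎

## D Proofs for high-temperature spectra

### D.1 First three moments

**Lemma 6.** *Let $\varepsilon=2\gamma/\kappa$, and interpret $1/D$ as zero when $N=\infty$. Then*

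$$
\mathbb EX_\kappa=1,\qquad \mathbb EX_\kappa^2=1+g+\varepsilon,\qquad \mathbb EX_\kappa^3=(1+g+\varepsilon)(1+g+2\varepsilon)+g\Big(1-\frac1D\Big).
$$

*Proof.* For finite $N$, we have $\varepsilon=1/(\theta D)$ and $g=(N-1)/D$. Let $\rho$ be the density (1), and put $\pi_k=\sum_ix_i^k$. For $k\ge1$, the function $x_i^k\rho$ is absolutely continuous in $x_i$ and vanishes at $0$ and $\infty$. Summing the identities $\int\partial_i(x_i^k\rho)\,dx=0$ gives

$$
\theta D\,\mathbb E\pi_k=\big(\theta(D-N+1)+k-1\big)\mathbb E\pi_{k-1}+2\theta\,\mathbb E\sum_{i<j}\frac{x_i^k-x_j^k}{x_i-x_j}.
$$

For $k=1,2,3$, the last sum equals, respectively,

$$
\tfrac12N(N-1),\qquad (N-1)\pi_1,\qquad (N-1)\pi_2+\tfrac12(\pi_1^2-\pi_2).
$$

The first two cases give the first two moments. Taking traces in (2) shows that $D\pi_1\sim\Gamma_\theta(ND)$, so $\mathbb E\pi_1^2=N^2+N\varepsilon$. The third case then reads

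$$
\mathbb EX_\kappa^3=\Big(1+g-\frac1D+2\varepsilon\Big)\mathbb EX_\kappa^2+\frac{N+\varepsilon}{D},
$$

which is the stated formula. The case $N=\infty$ follows from the convergence of moments recalled in Section 2. ∎

### D.2 Proof of Theorem 2

For finite $N$, apply Theorem 1 to $\Phi(x)=N^{-1}\sum_if(x_i)$. For $N=\infty$ and Lipschitz convex $f$, pass to the limit, using weak convergence and the bounded second moments. Monotone approximation, as in Appendix C.2, then covers every convex $f$.

For (4), the order just proved shows that

$$
K(u)=\mathbb E(X_\kappa-u)_+-\mathbb E(X_{\kappa'}-u)_+\ge0,\qquad u>0.
$$

Since the means agree, we also have $K(u)=\mathbb E(u-X_\kappa)_+-\mathbb E(u-X_{\kappa'})_+$. Taylor's formula reads

$$
f(x)=f(1)+f'(1)(x-1)+\int_0^1f''(u)(u-x)_+\,du+\int_1^\infty f''(u)(x-u)_+\,du.
$$

Both expectations of $f$ are finite, so Tonelli's theorem gives

$$
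\mathbb Ef(X_\kappa)-\mathbb Ef(X_{\kappa'})=\int_0^\infty f''(u)K(u)\,du.
\tag{10}
$$

Let $\varepsilon'=2\gamma/\kappa'$. Taking $f(x)=x^2/2$ and $f(x)=x^3/6$ in (10), and using Lemma 6, we find

$$
\int K(u)\,du=\frac{\varepsilon-\varepsilon'}2,\qquad \int uK(u)\,du=\frac{\varepsilon-\varepsilon'}{6}\big[3(1+g)+2(\varepsilon+\varepsilon')\big].
$$

Thus $K$ has total mass $\gamma(1/\kappa-1/\kappa')$ and barycenter $q(\kappa,\kappa')$. Applying Jensen's inequality to $f''$ in (10) proves (4). ∎

## E Proof of Theorem 3

We first check that (5) is finite when $\tau=0$. At finite width, (2) expresses $\prod_ix_i$ as a constant times a product of gamma variables. Together with $\mathbb EX_\kappa=1$, this gives $\mathbb E|\log X_\kappa|<\infty$. At infinite width, the HTMP density is of order $x^{\kappa(1-\gamma)/(2\gamma)-1}$ at zero (Wilson et al., 2026, Appendix C), which gives the same conclusion.

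**Part a.** Take $f(x)=-\log(\tau+\mu x)$. Its second derivative $f''(x)=(x+\tau/\mu)^{-2}$ is positive and convex. Only the logarithmic term of (5) depends on $\kappa$, so (4) gives (6).

By (10), the left side of (6) equals

$$
\frac12\int(u+\tau/\mu)^{-2}K(u)\,du.
$$

After multiplication by $(\tau/\mu)^2$, both sides of (6) therefore tend to $\frac12\int K$ as $\tau/\mu\to\infty$.

**Part b.** Since $h=2\gamma\mu$, we may work with $\mu$. The bound $x/(\tau+\mu x)\le1/\mu$ justifies differentiation under the expectation, so

$$
\partial_\mu\mathcal F=\frac12\big(\lambda-\psi_\kappa(\mu)\big),\qquad \psi_\kappa(\mu)=\mathbb E\,\frac{X_\kappa}{\tau+\mu X_\kappa}.
$$

The function $\psi_\kappa$ is continuous and strictly decreasing, with $\psi_\kappa(0^+)=1/\tau\in(0,\infty]$ and $\psi_\kappa(\infty)=0$. Hence $\mathcal F$ is strictly convex in $\mu$. Its derivative vanishes at some $\mu^*>0$ exactly when $\lambda\tau<1$, and is positive everywhere otherwise.

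**Part c.** If $\tau=0$, then $\psi_\kappa(\mu)=1/\mu$, so $\mu^*=1/\lambda$.

Suppose that $0<\lambda\tau<1$. We apply Jensen's inequality twice: to the strictly concave function $x/(\tau+\mu x)$ under the law of $X_\kappa$, and to the strictly convex function $1/(\tau+\mu x)$ under its size-biased law. As $X_\kappa$ is not constant,

$$
\frac1{\tau+\mu\,\mathbb EX_\kappa^2}<\psi_\kappa(\mu)<\frac1{\tau+\mu}.
$$

Setting $\psi_\kappa(\mu^*)=\lambda$ and using Lemma 6 gives (7).

Next, write

$$
\psi_\kappa(\mu)=\frac1\mu-\frac\tau\mu\,\mathbb E\,\frac1{\tau+\mu X_\kappa}.
$$

By (4) with $f(x)=1/(\tau+\mu x)$, this is strictly increasing in $\kappa$. It is strictly decreasing in $\mu$, so the root $\mu^*$ of $\psi_\kappa(\mu)=\lambda$ is strictly increasing in $\kappa$.

Finally, let $\lambda\tau<1$ and $\kappa<\kappa'$. The optimality of $h^*(\kappa')$ and part (a) give

$$
\mathcal F(h^*(\kappa'),\kappa')\le\mathcal F(h^*(\kappa),\kappa')<\mathcal F(h^*(\kappa),\kappa).\qquad∎
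$$
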